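\documentclass[twoside,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{question}{Question}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\FrakA}{\mathfrak{A}}
\newcommand{\FrakG}{\mathfrak{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CalH}{\mathcal{H}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KO}{\mathcal{O}}
\newcommand{\Text}{\mathbf{Txt}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\embeds}{\hookrightarrow}
\newcommand{\baire}{\omega^\omega}
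\newcommand{\strings}{\omega^{<\omega}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{Limit Learning Bi-Embeddability Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the model of Fokina, K\"otzing and San Mauro, a learner sees growing pieces of a countable structure and must converge to a description that is correct up to a prescribed equivalence relation. We determine the computational cost of this task for bi-embeddability. Our families consist of all structures bi-embeddable with a member of a uniformly computable sequence, in a finite relational signature.

The main result is that an oracle learns every learnable family of this kind if and only if it computes every set hyperarithmetic in Kleene's $\KO$. The lower bound holds already for graphs, and the theorem holds both for informants and for texts. If the sequence repeats no bi-embeddability type, then hyperarithmetic learners suffice, and every hyperarithmetic degree is the exact cost of learning some pair of types of graphs. The set of computable sequences of graphs that generate a learnable family is $\Pi^1_1(\KO)$-complete. Finally, learning c.e.\ languages from text translates into learning graphs up to bi-embeddability, oracle by oracle, and there is no effective translation back that preserves learnability.
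\end{abstract}

\maketitle

\section{Introduction}

Suppose that a learner is shown, a little at a time, the edges and non-edges of an infinite graph. It is not asked to name the graph exactly. It only has to name a computable graph that embeds into the observed one and into which the observed one embeds. It may revise its guess finitely often. The learner knows in advance a list of possible answers, and the graph on display can be any graph that is bi-embeddable with one on the list. If some learner succeeds, how complicated does a successful learner have to be?

This is learning in the limit in the sense of Gold~\cite{Gold}. Fokina, K\"otzing and San Mauro~\cite{FKS} formulated it for structures, with an arbitrary equivalence relation as the standard of correctness, and they singled out isomorphism ($\cong$) and bi-embeddability ($\approx$). The corresponding criteria for learning from informant are written $\Inf\Ex_\cong$ and $\Inf\Ex_\approx$. They showed that the second is strictly more permissive than the first, and they raised the general problem of what learners of a given complexity can learn.

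For isomorphism, the known bounds are low. By~\cite{FKS}, the oracle $\mathbf{0''}$ learns every learnable uniformly enumerable family of equivalence structures without infinite classes. Bazhenov, Fokina and San Mauro~\cite{BFS} characterized learnability of arbitrary countable families by infinitary $\Sigma_2$ sentences, and there is an analogous theorem for texts~\cite{BFRSV}. Bazhenov and San Mauro~\cite{BS} proved that $\mathbf{0'}$ learns every learnable finite family of computable structures, and that some learnable pair has no computable learner. To our knowledge, the cost of learning up to bi-embeddability has not been studied.

We begin with two small examples. As in~\cite{FKS}, $[k:\omega]$ is the equivalence structure consisting of infinitely many classes of size $k$. By the \emph{type} of a structure we always mean its bi-embeddability class.

\begin{example}
The type of $[5:\omega]$ consists of the equivalence structures that have infinitely many classes of size $5$ and no larger class. It contains infinitely many isomorphism types, and a learner does not need to tell them apart. The types of $[5:\omega]$ and $[6:\omega]$ are learned together by waiting for six equivalent elements.
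\end{example}

\begin{example}
The linear orders $\omega$ and $\eta+1$ are learnable up to isomorphism, since only the first has a least element and only the second has a greatest one. Their types are not learnable. The type of $\eta+1$ contains $\eta$, and no learner distinguishes $\eta$ from $\omega$ (see Corollary~\ref{cor:tuples}). So passing to types relaxes what the learner must say, but it also enlarges the set of inputs that the learner must handle.
\end{example}

We call the union of the types of a uniformly computable sequence of structures, in a finite relational signature, an \emph{enumerable family of types}. Our main result is Theorem~\ref{thm:main}:

\begin{quote}
\emph{An oracle learns every learnable enumerable family of types if and only if it computes every set that is hyperarithmetic in Kleene's $\KO$.}
\end{quote}

Thus one has to pass the whole hyperarithmetic hierarchy, reach $\KO$, and then iterate the jump through all $\KO$-computable ordinals. Every one of these iterates occurs as an exact cost.

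\begin{example}
For each $\alpha<\omega_1^{\KO}$ there is a uniformly computable sequence of pairwise nonisomorphic graphs whose types are learned by an oracle $X$ exactly when $X\geq_T\KO^{(\alpha)}$ (Theorem~\ref{thm:cones}).
\end{example}

The second hierarchy is needed because a sequence may list the same type more than once. Without such repetitions hyperarithmetic learners suffice, and this bound is sharp already for two types.

\begin{example}
For each hyperarithmetic set $Z$ there are two computable graphs whose types are learned by $X$ exactly when $X\geq_T Z$ (Theorem~\ref{thm:pairs}). For a learnable pair of isomorphism types of computable structures, $\mathbf{0'}$ is always enough~\cite{BS}.
\end{example}

These results hold for texts as well as for informants. We also show that learnability of an enumerable family of types of graphs is $\Pi^1_1(\KO)$-complete (Theorem~\ref{thm:index}). In particular it has no characterization of the arithmetical kind given by tell-tales in language learning~\cite{Angluin,Beros}. Section~\ref{sec:related} treats families that are closed only under isomorphism. There $\mathbf{0''}$ suffices for $\Inf\Ex_\cong$ whenever the family is enumerated without repetitions, whereas for $\Inf\Ex_\approx$ hyperarithmetic learners still do not suffice. Section~\ref{sec:languages} compares our setting with language learning. Our lower bounds do not concern equivalence structures alone, and we make no claim about that class.

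The closest earlier work is that of Rossegger, Slaman and Steifer~\cite{RSS} on learning equivalence relations on Polish spaces. They characterize learnability by $\mathbf{\Sigma}^0_2$ separation, use Louveau's theorem to obtain hyperarithmetic learners for uniformly learnable $\Delta^1_1$ relations, and prove that uniform learnability is $\Pi^1_1$-complete in Borel codes. Our upper bound adapts their method. Repetitions in the list of targets are studied, for isomorphism, by Cipriani and Rossegger~\cite{CR}. For the lower bounds we code analytic equivalence relations into graphs. That such codings exist is a theorem of Louveau and Rosendal~\cite{LR}, refined in~\cite{FMR}, and the use of finite chains of witnesses goes back to their normal form. We need a coding that can be inverted in the limit on every bi-embeddable copy, so we give a full construction. The step from the first hierarchy to the second is carried out in Lemma~\ref{lem:guard} and Theorem~\ref{thm:cones}.

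\section{Learning of Types}

All structures have domain $\omega$ and a finite relational signature. Graphs are undirected and have no loops. We write $\A\embeds\B$ if $\A$ is isomorphic to an induced substructure of $\B$, and $\A\approx\B$ if $\A\embeds\B\embeds\A$. If $\varphi_e$ is the characteristic function of the atomic diagram of a structure, then we call that structure $\M_e$ and say that $e$ is an \emph{index} for it.

An \emph{informant} for $\A$ lists all atomic statements about elements of $\A$, together with their truth values. A \emph{text} for $\A$ lists just the true ones, and may contain pauses. Both are coded as elements of $\baire$. For $x\in\baire$, the string $x(0),\dots,x(n-1)$ is written $x[n]$. A \emph{learner} is a total function $M\colon\strings\to\omega$. As usual, allowing partial learners would change nothing.

\begin{definition}[\cite{FKS}]
Let $\sim$ be $\cong$ or $\approx$, and let $\FrakA$ be a family of structures closed under isomorphism. A learner $M$ \emph{$\Inf\Ex_\sim$-learns} $\FrakA$ if, for every $\A\in\FrakA$ and every informant $x$ for $\A$, the sequence $M(x[n])$ converges to an index $e$ with $\M_e\sim\A$. With texts in place of informants we obtain $\Text\Ex_\sim$. An oracle $X$ \emph{learns} $\FrakA$ if it computes such a learner.
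\end{definition}

\begin{definition}
The family \emph{generated} by a sequence $(\A_j)$ is $\set{\B : \B\approx\A_j\text{ for some }j}$. An \emph{enumerable family of types} is a family generated by a uniformly computable sequence, finite or infinite. It is \emph{repetition-free} if the sequence can be chosen so that $\A_i\not\approx\A_j$ for $i\neq j$. A family \emph{has degree} $\mathbf{d}$, for a given criterion, if the oracles that learn it are exactly those that compute $\mathbf{d}$.
\end{definition}

\subsection{Notation and Facts Regarding Higher Computability}

We write $\sqsubseteq$ for the prefix relation, $c^\infty$ for the constant sequence with value $c$, and $[T]$ for the set of infinite paths through a tree $T$. Sets are identified with their characteristic functions. Kleene's $\KO$ is a complete $\Pi^1_1$ set, so it computes every $\Sigma^1_1$ set of numbers. A set is \emph{hyperarithmetic in $Y$} if it is $\Delta^1_1(Y)$, or equivalently if it is computable from $Y^{(\alpha)}$ for some $\alpha<\omega_1^Y$. Besides Kleene's normal form for $\Sigma^1_1$ sets, we use the following facts, for an arbitrary $Y\subseteq\omega$.

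\begin{enumerate}
\item[(F1)] If two $\Sigma^1_1(Y)$ subsets of $\baire$ are separated by an $F_\sigma$ set, then they are separated by a set $\bigcup_n[T_n]$, where the sequence of trees $(T_n)$ is $\Delta^1_1(Y)$. This is Louveau's theorem~\cite{Louveau}.
\item[(F2)] Let $\Phi(j,Z)$ be $\Pi^1_1(Y)$. Then $(\exists Z\in\Delta^1_1(Y))\,\Phi(j,Z)$ is $\Pi^1_1(Y)$. If it holds for all $j$, then there is a $\Delta^1_1(Y)$ sequence $(Z_j)$ with $\Phi(j,Z_j)$ for all $j$. See~\cite[4D]{Moschovakis}.
\item[(F3)] Call $f\in\baire$ a \emph{$\Pi^0_1(Y)$ singleton} if there is a computable tree $W$ of pairs of strings such that $f$ is the only sequence with $(Y,f)\in[W]$. For every $\alpha<\omega_1^Y$ there is such an $f$ with $Y\oplus f\equiv_T Y^{(\alpha)}$. See~\cite{JM} and \cite[II.4]{Sacks}.
\end{enumerate}

\section{Characterizing $\Inf\Ex_\approx$}

Fix a uniformly computable sequence $(\A_j)_{j\in\omega}$, and let $\FrakA$ be the family that it generates. A finite sequence is made infinite by repeating its last member. Let $P_j$ be the set of all informants for structures bi-embeddable with $\A_j$. These sets are $\Sigma^1_1$, uniformly in $j$, and any two of them are equal or disjoint. Let
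\[
J=\set{j : \A_i\not\approx\A_j\text{ for all }i<j}.
\]

\begin{definition}
A \emph{separator} for $\A_j$ is a sequence of trees $(T_n)$ such that $\bigcup_n[T_n]$ contains $P_j$ and is disjoint from $P_i$ whenever $\A_i\not\approx\A_j$.
\end{definition}

The equivalence of the first two conditions below is essentially \cite[Proposition 1]{RSS}.

\begin{thm}\label{thm:upper}
The following are equivalent.
\begin{enumerate}
\item $\FrakA$ is $\Inf\Ex_\approx$-learnable.
\item Every $\A_j$ has a separator.
\item $\FrakA$ is $\Inf\Ex_\approx$-learned by a learner hyperarithmetic in $J$.
\end{enumerate}
The same holds with texts in place of informants.
\end{thm}

\begin{proof}
$(1)\Rightarrow(2)$: Let $M$ learn $\FrakA$. For all $n$ and all $e$ with $\M_e\approx\A_j$, the set of $x$ such that $M(x[m])=e$ for every $m\geq n$ is closed. The trees of these countably many sets form a separator.

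$(2)\Rightarrow(3)$: For $j\in J$, the sets $P_j$ and $\bigcup_{i\in J\setminus\set{j}}P_i$ are $\Sigma^1_1(J)$, and they are separated by an $F_\sigma$ set. By (F1), $\A_j$ has a $\Delta^1_1(J)$ separator. The predicate ``$j\notin J$ or $Z$ codes a separator for $\A_j$'' is $\Pi^1_1(J)$. So (F2) gives a $\Delta^1_1(J)$ array of trees $(T_{j,n})$ whose $j$th row is a separator for $\A_j$ whenever $j\in J$.

On input $\sigma$, find the least $\pair{j,n}\leq|\sigma|$ with $j\in J$ and $\sigma\in T_{j,n}$, and output the given index for $\A_j$. Output $0$ if there is no such pair. On an informant $x$ for a member of $\FrakA$, this search settles on the least $\pair{j,n}$ with $j\in J$ and $x\in[T_{j,n}]$. By the definition of a separator, $x\in P_j$.

The implication $(3)\Rightarrow(1)$ is trivial. A text also determines the structure that it presents, so the proof applies to texts without change.
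\end{proof}

The set $J$ is $\Pi^1_1$, and it is computable if no type is repeated. This gives our upper bounds.

\begin{corollary}\label{cor:upper}
A learnable enumerable family of types has a learner hyperarithmetic in $\KO$. If it is repetition-free, then it has a hyperarithmetic learner. This holds for $\Inf\Ex_\approx$ and for $\Text\Ex_\approx$.
\end{corollary}

\section{From Sequences to Graphs}

To prove lower bounds we first replace graphs by sequences of numbers. The difficulty is that a learner must handle every graph that lies between two copies of a coded graph, and in such a graph arbitrary parts of the coding may be missing.

\begin{lemma}\label{lem:coding}
Let $E$ be a $\Sigma^1_1$ equivalence relation on $\baire$. There are graphs $\G_x$, computable uniformly from $x\in\baire$, and a computable function $\Delta\colon\strings\to\strings$ with the following properties.
\begin{enumerate}
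\item $\G_x\approx\G_y$ if and only if $xEy$. Moreover, $\G_x\cong\G_y$ only if $x=y$.
\item If $t$ is a text for a graph $\CalH\approx\G_x$, then from some point on the strings $\Delta(t[s])$ form a $\sqsubseteq$-nondecreasing sequence. Its union is an infinite sequence $y$ with $xEy$.
\item The texts for the isomorphic copies of a fixed $\CalH\approx\G_x$ give only countably many such $y$.
\end{enumerate}
A program for $x\mapsto\G_x$ can be computed from a $\Sigma^1_1$ index for $E$.
\end{lemma}

\begin{proof}
Fix a computable tree $T$ of triples of strings such that $xEy$ if and only if $(x,y,w)\in[T]$ for some $w$.

\subsubsection*{Informal strategy}
The graph $\G_x$ is built from finite approximations to chains $x=x_0\,E\,x_1\,E\cdots E\,x_k$. A pair of approximations reveals the last member of the chain on which they agree. Putting a new member in front of all chains does not change what is revealed, and this gives the embeddings. Conversely, a bi-embeddable copy contains arbitrarily long approximations. The part on which they all agree is therefore a true chain, and its last member can be read off.

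\subsubsection*{The construction}
Let $S_x$ be the set of all tuples
\[
d=(\sigma_0;\ \sigma_1,\tau_1;\ \dots;\ \sigma_k,\tau_k)
\]
of strings of a common length $n$ such that $\sigma_0=x[n]$ and $(\sigma_{i-1},\sigma_i,\tau_i)\in T$ for $1\leq i\leq k$. We call $k(d)=k\geq0$ the \emph{height} and $n$ the \emph{width} of $d$, and we write $\sigma_i(d)$ and $\tau_i(d)$ for its entries. There are elements of height $0$ and of every width.

For $d,d'\in S_x$, let $m(d,d')$ be the largest $m\leq\min(k(d),k(d'))$ such that, for $1\leq i\leq m$, the string $\sigma_i(d)$ is comparable with $\sigma_i(d')$ and $\tau_i(d)$ is comparable with $\tau_i(d')$. Two prefixes of one string are comparable. Hence, if $e$ is at least as wide as both $d$ and $d'$, then
\begin{equation}\label{eq:ultra}
m(d,d')\geq\min\bigl(m(d,e),m(d',e)\bigr).
\end{equation}
The \emph{colour} of the ordered pair $(d,d')$ is
\[
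c(d,d')=\bigl(k(d)-m,\ k(d')-m,\ \sigma_m(d')\bigr),\qquad\text{where }m=m(d,d').
\]
We identify colours with natural numbers. Note that $c(d,d)$ determines the width of $d$.

The \emph{skeleton} of $\G_x$ has vertices $h_d$, $a_d$, $b_d$ and $p_{d,\ell}$, for $d\in S_x$ and $\ell\in\omega$. Its edges are
\[
h_da_d,\qquad a_db_d,\qquad b_dp_{d,\ell},\qquad h_dp_{d',c(d,d')}\qquad(d,d'\in S_x,\ \ell\in\omega).
\]
It is bipartite, with the vertices $h_d,b_d$ on one side, and it has no isolated vertex. Assign the numbers $0$, $1$, $2$ and $\ell+3$ to $h_d$, $a_d$, $b_d$ and $p_{d,\ell}$, respectively. To each skeleton vertex with number $i$, attach a cycle of length $2i+3$ that passes through it and otherwise uses new vertices. This is $\G_x$. Its vertex set is infinite and decidable from $x$, so we may identify it with $\omega$.

Now let $\CalH$ be any graph. A vertex \emph{has tag $i$} in $\CalH$ if it lies on a cycle of length $2i+3$ and has a neighbour that is not on this cycle. We say that $\CalH$ \emph{certifies} the colour $\ell$ for a pair $(u,v)$ if $u$ and $v$ have tag $0$, and there are vertices $a,b,p$ with tags $1,2,\ell+3$ such that $va$, $ab$, $bp$ and $pu$ are edges. Both notions are witnessed by finitely many edges, so they are preserved by embeddings.

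The only odd cycles of $\G_x$ are the attached ones. So the vertices with tag $i$ in $\G_x$ are exactly the skeleton vertices with number $i$. It follows that $\G_x$ certifies $\ell$ for $(u,v)$ exactly when $u=h_d$, $v=h_{d'}$ and $\ell=c(d,d')$ for some $d,d'\in S_x$.

Let $v_0$ be a vertex with tag $0$ in $\CalH$. An \emph{observation} of $(\CalH,v_0)$ is a pair $(\delta,\sigma)\in\mathbb{Z}\times\strings$ for which there are vertices $u,v$ such that $\CalH$ certifies a colour $(i,j,\rho)$ for $(v_0,v)$ and a colour $(i',j',\sigma)$ for $(u,v)$, and $\delta=j-i-j'$.

Given a text, let $v_0$ be the first vertex that is seen to have tag $0$, and enumerate the observations of $(\CalH,v_0)$. Let $\delta$ be the least first component among the observations witnessed by $t[s]$. We define $\Delta(t[s])$ to be a longest $\sigma$ such that $(\delta,\sigma)$ is one of them. If there is no observation yet, $\Delta(t[s])$ is empty.

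\subsubsection*{The verification}
Suppose that $(y,x,w)\in[T]$. Map each element of $S_x$ of width $n$ into $S_y$ by
\[
(x[n];\ \sigma_1,\tau_1;\ \dots)\longmapsto(y[n];\ x[n],w[n];\ \sigma_1,\tau_1;\ \dots).
\]
This map is injective. It raises all heights and all values of $m$ by one, and it shifts the entries accordingly, so it preserves colours. It therefore induces an embedding $\G_x\embeds\G_y$. As $E$ is symmetric, $xEy$ implies $\G_x\approx\G_y$.

\begin{claim}
Suppose that $\G_x\embeds\CalH\embeds\G_{x'}$, and let $v_0$ have tag $0$ in $\CalH$. Then the observations of $(\CalH,v_0)$ have a least first component $\delta$. The strings observed with this $\delta$ are prefixes, of unbounded length, of a sequence $y$ with $x'Ey$. If $\CalH=\G_x$, then $y=x$.
\end{claim}

We may assume that $\CalH$ is an induced subgraph of $\G_{x'}$. Let $f$ embed $\G_x$ into $\CalH$. Since $f$ preserves tags and edges, there is a map $\pi\colon S_x\to S_{x'}$ such that $f$ sends $h_d,a_d,b_d,p_{d,\ell}$ to $h_{\pi d},a_{\pi d},b_{\pi d},p_{\pi d,\ell}$. Moreover, $\pi$ preserves colours, and hence widths. Let
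\[
F=\pi(S_x),\qquad F^+=\set{d\in S_{x'} : h_d\text{ has tag $0$ in }\CalH}.
\]
Then $F\subseteq F^+$, the set $F$ has elements of every width, and $v_0=h_{d_0}$ for some $d_0\in F^+$.

Suppose that $u=h_d$ and $v=h_{d'}$ witness an observation. Then $d,d'\in F^+$. In the notation of the definition, $j-i=k(d')-k(d_0)$ and $j'=k(d')-m(d,d')$. So the observation is
\begin{equation}\label{eq:obs}
\bigl(m(d,d')-k(d_0),\ \sigma_{m(d,d')}(d')\bigr).
\end{equation}
If $e\in F$, then $a_e$, $b_e$ and all $p_{e,\ell}$ belong to $\CalH$ and have their tags there. Since $\CalH$ is induced, it certifies $c(d,e)$ for $(h_d,h_e)$ for every $d\in F^+$. Thus \emph{every} pair in $F^+\times F$ witnesses an observation.

Let $\mu$ be the least value of $m(d,d')$ over the pairs that witness an observation. By \eqref{eq:obs}, the least first component is $\delta=\mu-k(d_0)$. Furthermore,
\begin{equation}\label{eq:mu}
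m(d,e)\geq\mu\qquad\text{for all }d\in F^+\text{ and }e\in F.
\end{equation}
Apply this first with $d\in F$. It shows that the unions $x_i=\bigcup_{e\in F}\sigma_i(e)$, for $i\leq\mu$, and $w_i=\bigcup_{e\in F}\tau_i(e)$, for $1\leq i\leq\mu$, are infinite sequences. They satisfy $x_0=x'$ and $(x_{i-1},x_i,w_i)\in[T]$. Hence $y=x_\mu$ is $E$-equivalent to $x'$. By \eqref{eq:mu} again, $\sigma_\mu(d)\sqsubseteq y$ for every $d\in F^+$. So all strings observed with $\delta$ are prefixes of $y$.

Fix $d,d'\in F^+$ with $m(d,d')=\mu$, and let $e\in F$ be wider than both. By \eqref{eq:ultra} and \eqref{eq:mu}, one of $m(d,e)$ and $m(d',e)$ equals $\mu$. So $(\delta,\sigma_\mu(e))$ is an observation, and the observed prefixes have unbounded length.

Finally, $y$ depends only on $(\CalH,v_0)$, and not on the embeddings. If $\CalH=\G_x$, we can therefore compute it with $x'=x$ and $f$ the identity. Then $F$ contains elements of height $0$, so $\mu=0$ and $y=x$. This proves the Claim.

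Taking $\CalH=\G_x$, we see that $\G_x\embeds\G_{x'}$ implies $x'Ex$, and that $x$ is determined by the isomorphism type of $\G_x$. This completes (1). Taking $x'=x$ gives (2), because the least $\delta$ is eventually observed. For (3), note that $y$ depends only on the isomorphism type of $(\CalH,v_0)$.
\end{proof}

\begin{definition}
Let $R\subseteq\baire$ be a union of $E$-classes. An \emph{identifier} of $R$ is a function $N\colon\strings\to\omega$ such that, for all $x\in R$, the sequence $N(x[n])$ converges to some $e$ for which $\varphi_e$ is total and $\varphi_e\,E\,x$. We write $\FrakG(R)$ for the family of all graphs that are bi-embeddable with some $\G_x$, $x\in R$.
\end{definition}

\begin{proposition}\label{prop:transfer}
Let $E$ be a $\Sigma^1_1$ equivalence relation on $\baire$ and let $R$ be a union of $E$-classes. For every oracle $X$, the following are equivalent.
\begin{enumerate}
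\item $X$ computes an identifier of $R$.
\item $X$ $\Text\Ex_\approx$-learns $\FrakG(R)$.
\item $X$ $\Inf\Ex_\approx$-learns $\FrakG(R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$: Let $\gamma$ be a computable function such that $\gamma(e)$ is an index for $\G_{\varphi_e}$ whenever $\varphi_e$ is total. If $N$ is an identifier, then $\gamma\circ N\circ\Delta$ learns $\FrakG(R)$ from text, by Lemma~\ref{lem:coding}.

$(2)\Rightarrow(3)$: Replace negative data by pauses.

$(3)\Rightarrow(1)$: There is a computable function $\beta$ such that, whenever $\M_e\approx\G_x$, the limit $\lim_n\beta(e,n)$ exists and is a program for some $y$ with $xEy$. Indeed, from $e$ we can compute a text $t$ for $\M_e$. We can then find in the limit the least $s_0$ from which the strings $\Delta(t[s])$ are nondecreasing, and output a program for $\bigcup_{s\geq s_0}\Delta(t[s])$.

Now let $M$ learn $\FrakG(R)$ from informant. Fix informants for the graphs $\G_x$ that are uniformly computable from $x$. Let $N_0(x[n])$ be the conjecture of $M$ on the part of the informant that is computed from $x[n]$ in $n$ steps. Then $N(x[n])=\beta(N_0(x[n]),n)$ is an identifier of $R$.
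\end{proof}

All families in the next section have the form $\FrakG(R)$. For them we need not distinguish between texts and informants.

\section{Bounding the Complexity of the Learners from Below}

\subsection{Families Without Repetitions}

\begin{thm}\label{thm:pairs}
A Turing degree is the degree of a repetition-free enumerable family of types if and only if it is hyperarithmetic. Every hyperarithmetic degree is the degree of a family generated by two computable graphs. This holds for $\Inf\Ex_\approx$ and for $\Text\Ex_\approx$.
\end{thm}

\begin{proof}
One direction is Corollary~\ref{cor:upper}. For the other, let $Z$ be hyperarithmetic. Put $S=Z\oplus\overline{Z}$ and
\[
K=\set{x\in\set{0,1}^\omega : (\forall n)(x(n)=1\Rightarrow n\in S)}.
\]
Let $E$ have the two classes $K$ and $\baire\setminus K$. It is $\Delta^1_1$, and $\FrakG(\baire)$ is generated by $\G_{0^\infty}$ and $\G_{2^\infty}$. With oracle $Z$ we identify $\baire$ by conjecturing $0^\infty$ until the input is seen to leave $K$, and $2^\infty$ from then on.

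Conversely, let $N$ be an identifier. By Lemma~\ref{lem:locking}, there is a prefix $\sigma$ of a member of $K$ such that $N$ is constant on the extensions of $\sigma$ that are prefixes of members of $K$. In particular, $N(\sigma)$ is a program for a member of $K$. For $n\geq|\sigma|$, the sequence $\sigma0^{n-|\sigma|}10^\infty$ belongs to $K$ if and only if $n\in S$. So $n\notin S$ if and only if $N$ changes its mind on this sequence after $\sigma$. Hence $\overline{S}$ is c.e.\ in $N$, and $Z\leq_T N$. The theorem follows by Proposition~\ref{prop:transfer}.
\end{proof}

\subsection{Families With Repetitions}

The last proof placed $Z$ in the definition of a class. This is impossible for sets beyond the hyperarithmetic ones. Instead, we let $\KO$ decide which eventually zero sequences have to be told apart from one large class. The remaining information will lie in how long a learner has to wait before it believes that its input is such a sequence.

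For $\sigma\in\omega^k$ and $g\in\baire$, let
\[
\widehat\sigma=0^{\sigma(0)}1\cdots0^{\sigma(k-1)}1,\qquad
\widehat g=0^{g(0)}1\,0^{g(1)}1\cdots,\qquad
q_\sigma=\widehat\sigma\,0^\infty.
\]
Let $z_\sigma$ be the sequence that starts with $2$ plus the code of $\sigma$ and continues with zeros. The sequences $\widehat g$, $q_\sigma$ and $z_\sigma$ are all distinct.

Suppose that $Q=U\setminus V$, where $U,V\subseteq\strings$ are $\Sigma^1_1$. Put
\[
P=\set{\widehat g : g\in\baire}\cup\set{q_\sigma,z_\sigma : \sigma\in V}.
\]
Let $xEy$ hold if $x=y$, or $x,y\in P$, or $\set{x,y}=\set{q_\sigma,z_\sigma}$ for some $\sigma\in U$. This is a $\Sigma^1_1$ equivalence relation. Its classes are $P$, the pairs $\set{q_\sigma,z_\sigma}$ with $\sigma\in Q$, and singletons. The union of the classes of $1^\infty$ and of all the $z_\sigma$ is
\[
R=P\cup\set{z_\sigma : \sigma\in\strings}\cup\set{q_\sigma : \sigma\in Q}.
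\]
Thus $\FrakA_Q=\FrakG(R)$ is generated by the graphs $\G_{1^\infty}$ and $\G_{z_\sigma}$, $\sigma\in\strings$. These are uniformly computable and pairwise nonisomorphic. An index for this sequence can be computed from indices for $U$ and $V$.

In our applications, a computable procedure either rejects $\sigma$ or produces finite sets $F^+_\sigma$ and $F^-_\sigma$, and $Q$ consists of the unrejected $\sigma$ with $F^+_\sigma\subseteq\KO$ and $F^-_\sigma\cap\KO=\emptyset$. Such a set has the required form. Among the unrejected strings, let $U$ consist of those with $F^-_\sigma\cap\KO=\emptyset$, and let $V$ consist of those with $F^+_\sigma\not\subseteq\KO$.

\begin{definition}
A function $r\colon\strings\to\omega$ is a \emph{guard} for $Q$ if, for every $g\in\baire$, there are only finitely many $n$ such that $g[n]\in Q$ and $g(n)\geq r(g[n])$.
\end{definition}

\begin{lemma}\label{lem:guard}
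Let $Q$, $P$ and $R$ be as above.
\begin{enumerate}
\item If $r$ is a guard for $Q$, then $r\oplus\KO$ computes an identifier of $R$.
\item Let $N\colon\strings\to\omega$, and let $C\subseteq\omega$ be $\Sigma^1_1$. Suppose that for each $x\in P$ almost all $N(x[n])$ are in $C$, and that for each $\sigma\in Q$ almost all $N(q_\sigma[n])$ are outside $C$. Then $N\oplus\KO$ computes a guard for $Q$.
\end{enumerate}
Part (2) applies to every identifier of $R$, with $C=\set{e : \varphi_e\in P}$. In particular, $\FrakA_Q$ is learnable if and only if $Q$ has a guard.
\end{lemma}

\begin{proof}
Note that $Q\leq_T\KO$.

(1) If the first entry of the input is that of some $z_\sigma$, conjecture $z_\sigma$. A binary input can be written uniquely as $\widehat\sigma0^t$. Conjecture $z_\sigma$ on it if $\sigma\in Q$ and $t\geq r(\sigma)$. In all other cases conjecture $1^\infty$. We use one fixed program for each of these sequences.

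This succeeds on every $z_\sigma$. On $q_\sigma$ it converges to $z_\sigma$ if $\sigma\in Q$, and to $1^\infty$ if $\sigma\in V$, and both answers are correct. On $\widehat g$, a conjecture other than $1^\infty$ is made only at prefixes $\widehat{g[n]}0^t$ with $g[n]\in Q$ and $r(g[n])\leq t\leq g(n)$. There are finitely many of those.

(2) For $\sigma\in Q$, let $r(\sigma)$ be the least $t$ with $N(\widehat\sigma0^t)\notin C$. For other $\sigma$ let $r(\sigma)=0$. Then $r$ is total and $r\leq_T N\oplus\KO$. If $g[n]\in Q$ and $g(n)\geq r(g[n])$, then $\widehat{g[n]}0^{r(g[n])}$ is a prefix of $\widehat g$, of length at least $n$, on which $N$ is outside $C$. Since $\widehat g\in P$, this happens for only finitely many $n$.

The last assertion follows from Proposition~\ref{prop:transfer}.
\end{proof}

\begin{thm}\label{thm:cones}
Let $f$ be a $\Pi^0_1(\KO)$ singleton. There is a uniformly computable sequence of pairwise nonisomorphic graphs that generates a family of degree $\deg(\KO\oplus f)$, both for $\Inf\Ex_\approx$ and for $\Text\Ex_\approx$. In particular, for each $\alpha<\omega_1^\KO$ there is such a family of degree $\deg(\KO^{(\alpha)})$.
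\end{thm}

\begin{proof}
We use $\FrakA_Q$ for a set $Q=Q_0\cup Q_1$. The first part forces an identifier to compute $\KO$. The second part forces every guard to compute $f$ with the help of $\KO$.

\subsubsection*{The construction}
Let $S=\KO\oplus\overline{\KO}$, and let $W$ be a computable tree such that $f$ is the only sequence with $(\KO,f)\in[W]$.
\begin{itemize}
\item $Q_0$ consists of the strings $(0,s_1,\dots,s_k,n)$ with $k\geq0$, $s_1,\dots,s_k\in S$ and $n\notin S$.
\item $Q_1$ consists of the strings $\bigl(1,\pair{\KO(0),\tau(0)},\dots,\pair{\KO(n-1),\tau(n-1)}\bigr)$ with $n\geq0$ and $(\KO[n],\tau)\in W$.
\end{itemize}
Membership in $Q$ is a computable condition together with finitely many assertions about $\KO$, which can be read from the string. So $\FrakA_Q$ is defined. The set $Q_1$ is closed under nonempty prefixes. It has exactly one infinite path $g^*$, and $g^*\equiv_T\KO\oplus f$.

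\subsubsection*{The verification}
Every $g$ has at most one prefix in $Q_0$, and every $g\neq g^*$ has only finitely many prefixes in $Q_1$. Hence $r(\sigma)=g^*(|\sigma|)+1$ is a guard for $Q$. By Lemma~\ref{lem:guard}, $\KO\oplus f$ computes an identifier of $R$.

Now let $N$ be any identifier of $R$. We first show that $\KO\leq_T N$. The set
\[
K=\set{\widehat g : g(0)=0\text{ and }g(n)\in S\text{ for all }n\geq1}
\]
is a nonempty $G_\delta$ subset of $P$. By Lemma~\ref{lem:locking}, there is $\sigma=(0,s_1,\dots,s_k)$, with all $s_i\in S$, such that $N$ is constant on the extensions of $\widehat\sigma$ that are prefixes of members of $K$. So $N(\widehat\sigma)$ is a program for a member of $P$.

Let $\sigma n$ be $\sigma$ followed by $n$. If $n\in S$, then every prefix of $q_{\sigma n}$ is a prefix of a member of $K$, because $S$ is infinite. So $N$ never changes its mind on $q_{\sigma n}$ after $\widehat\sigma$. If $n\notin S$, then $\sigma n\in Q_0$, so $q_{\sigma n}\in R\setminus P$ and $N$ must change its mind. Therefore $\overline{S}$ is c.e.\ in $N$, and $\KO\leq_T N$.

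By Lemma~\ref{lem:guard}, $N$ now computes a guard for $Q$. It remains to show that
\begin{equation}\label{eq:guard}
f\leq_T r\oplus\KO\qquad\text{for every guard $r$ for $Q$.}
\end{equation}
All nonempty prefixes of $g^*$ are in $Q$. So there is $n_0\geq1$ such that $g^*(n)<r(g^*[n])$ for all $n\geq n_0$. Consider the strings $\sigma\in Q_1$ that extend $g^*[n_0]$ and satisfy $\sigma(n)<r(\sigma[n])$ for $n_0\leq n<|\sigma|$. With their prefixes, they form a finitely branching tree whose finite levels can be computed from $r\oplus\KO$. Its only infinite path is $g^*$. The unique path through such a tree is computable from the tree's levels, so \eqref{eq:guard} holds.

Thus the oracles that compute an identifier of $R$ are exactly those that compute $\KO\oplus f$. The theorem follows from Proposition~\ref{prop:transfer} and (F3).
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
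For every oracle $X$, the following are equivalent.
\begin{enumerate}
\item $X$ $\Inf\Ex_\approx$-learns every $\Inf\Ex_\approx$-learnable enumerable family of types, in every finite relational signature.
\item $X$ $\Inf\Ex_\approx$-learns every $\Inf\Ex_\approx$-learnable family that is generated by a uniformly computable sequence of pairwise nonisomorphic graphs.
\item $X$ computes every set hyperarithmetic in $\KO$.
\end{enumerate}
The same holds with $\Text\Ex_\approx$ in place of $\Inf\Ex_\approx$.
\end{thm}

\begin{proof}
$(1)\Rightarrow(2)$ is trivial, $(2)\Rightarrow(3)$ follows from Theorem~\ref{thm:cones}, and $(3)\Rightarrow(1)$ is Corollary~\ref{cor:upper}.
\end{proof}

Theorem~\ref{thm:pairs} describes all degrees of repetition-free families. For general families, we have determined the ideal that their degrees generate, but not the degrees themselves.

\begin{question}
Which degrees hyperarithmetic in $\KO$ are degrees of enumerable families of types?
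\end{question}

\subsection{The Complexity of Learnability}

Let $\mathrm{Learn}$ be the set of all $i$ such that $\varphi_i$ is a total sequence of indices for graphs and the family generated by these graphs is $\Inf\Ex_\approx$-learnable.

\begin{thm}\label{thm:index}
The set $\mathrm{Learn}$ is $\Pi^1_1(\KO)$-complete under many-one reductions. So is the corresponding set for $\Text\Ex_\approx$.
\end{thm}

\begin{proof}
The condition that $\varphi_i$ lists indices for graphs is arithmetical. The statement that $M$ learns the family given by $i$ says the following: for all $j$ and all informants $x$ for graphs bi-embeddable with $\M_{\varphi_i(j)}$, the sequence $M(x[n])$ converges to some $e$ with $\M_e\approx\M_{\varphi_i(j)}$. The hypothesis on $x$ is $\Sigma^1_1$, and the relation $\M_e\approx\M_{e'}$ is computable from $\KO$. So this statement is $\Pi^1_1(\KO)$ in $i$ and $M$. By Corollary~\ref{cor:upper} we may restrict $M$ to $\Delta^1_1(\KO)$. By (F2), $\mathrm{Learn}$ is $\Pi^1_1(\KO)$.

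For hardness, let $B$ be $\Pi^1_1(\KO)$. There are uniformly computable trees $W_i$ such that $i\in B$ if and only if no $f$ satisfies $(\KO,f)\in[W_i]$. Let $Q^i$ consist of the strings
\[
\bigl(\pair{\KO(j),\tau(j),\upsilon(j)}\bigr)_{j<n}\qquad\text{with }(\KO[n],\tau)\in W_i\text{ and }\upsilon\in\omega^n,
\]
where triples are coded so that $\pair{a,b,c}\geq c$. An index for a sequence that generates $\FrakA_{Q^i}$ can be computed from $i$.

If $i\in B$, then every $g$ has only finitely many prefixes in $Q^i$, so every function is a guard. Suppose that $(\KO,f)\in[W_i]$. Given $r$, define $g(n)=\pair{\KO(n),f(n),r(g[n])}$. Then $g[n]\in Q^i$ and $g(n)\geq r(g[n])$ for all $n$, so $r$ is not a guard. By Lemma~\ref{lem:guard}, $\FrakA_{Q^i}$ is learnable if and only if $i\in B$. The same proof works for texts.
\end{proof}

\section{Related Learning Settings}\label{sec:related}

We first relax the notion of convergence. A \emph{behaviourally correct} learner ($\Inf\Bc_\approx$) only has to make almost all of its conjectures correct. This does not bring the cost down to any fixed level below the bound of Theorem~\ref{thm:main}.

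\begin{proposition}
Suppose that $X$ $\Inf\Bc_\approx$-learns every $\Inf\Ex_\approx$-learnable enumerable family of types of graphs. Then $X\oplus\KO$ computes every set hyperarithmetic in $\KO$. In particular, $X$ is not hyperarithmetic in $\KO$.
\end{proposition}

\begin{proof}
Let $M\leq_T X$ be a behaviourally correct learner for the family $\FrakA_Q$ of Theorem~\ref{thm:cones}. Define $N_0$ from $M$ as in the proof of Proposition~\ref{prop:transfer}, and let $C=\set{e : \M_e\approx\G_{1^\infty}}$. Lemma~\ref{lem:guard}(2) applies to $N_0$ and $C$, so $X\oplus\KO$ computes a guard. By \eqref{eq:guard}, it computes $f$. Now use (F3).
\end{proof}

Next, \cite{FKS} observed that a family can be unlearnable although all its finite subfamilies are learnable. For types, even the countable subfamilies do not decide learnability.

\begin{proposition}
There are two computable graphs that generate a family which is not $\Inf\Ex_\approx$-learnable, although each of its subfamilies with countably many isomorphism types is $\Text\Ex_\approx$-learnable.
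\end{proposition}

\begin{proof}
Let $E$ have two classes: the eventually zero sequences, and the set $K$ of all other sequences. If $\baire$ had an identifier, then $K$ would be $F_\sigma$. This is impossible, since $K$ is comeagre and has empty interior. So $\FrakG(\baire)$ is not learnable.

On a subfamily with countably many isomorphism types, $\Delta$ has only countably many limits $y_0,y_1,\dots$, by Lemma~\ref{lem:coding}(3). On $t[s]$, take the least $i$ with $\Delta(t[s])\sqsubseteq y_i$, if there is one. Conjecture $\G_{1^\infty}$ if $y_i\in K$, and $\G_{0^\infty}$ otherwise. This learns the subfamily.
\end{proof}

Finally, we consider families in which only isomorphic copies of the listed structures are presented. The upper bounds below use the universal type of a tuple, as in~\cite{BS}. We include the first one for comparison.

\begin{thm}\label{thm:iso}
Let $(\A_i)$ be a uniformly computable sequence of pairwise nonisomorphic structures, and let $\FrakA$ be its closure under isomorphism.
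\begin{enumerate}
\item If $\FrakA$ is $\Inf\Ex_\cong$-learnable, then $\mathbf{0''}$ $\Inf\Ex_\cong$-learns it.
\item If $\FrakA$ is $\Inf\Ex_\approx$-learnable, then $\KO$ $\Inf\Ex_\approx$-learns it.
\item For some such sequence, $\FrakA$ is $\Inf\Ex_\approx$-learnable, but not by a hyperarithmetic learner.
\end{enumerate}
\end{thm}

\begin{proof}
Write $(\B,\bar b)\preceq(\A,\bar a)$ if the tuples have the same length and every existential formula true of $\bar b$ in $\B$ is true of $\bar a$ in $\A$. For computable structures this relation is $\Pi^0_2$.

(1) and (2): Let $\sim$ be $\cong$ or $\approx$, respectively. Call $\bar a$ \emph{good} for $i$ if, for all $j$ and $\bar b$, the relation $(\A_j,\bar b)\preceq(\A_i,\bar a)$ implies $\A_j\sim\A_i$. By Corollary~\ref{cor:tuples}, every $i$ has a good tuple. Let $\bar a_i$ be the least one. Goodness is $\Pi^0_3$ in case (1), and $\Sigma^1_1$ in case (2). So the stated oracle computes approximations $\bar a_{i,s}$ that converge to $\bar a_i$. It also decides existential formulas in the $\A_i$.

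At stage $s$ on input $\B$, find the least pair $(i,\bar b)$ with code at most $s$ such that $\bar b$ has the length of $\bar a_{i,s}$ and the following holds: each of the first $s$ existential formulas that has already been verified of $\bar b$ is true of $\bar a_{i,s}$ in $\A_i$. Conjecture $\A_i$. For $\B\in\FrakA$, this search settles on the least pair with $(\B,\bar b)\preceq(\A_i,\bar a_i)$, and then $\B\sim\A_i$.

(3): Let $(\psi_n)$ be the standard enumeration of the partial functions with $\Pi^1_1$ graph, and put $\psi(n)=\psi_n(n)+1$. No hyperarithmetic function majorizes $\psi$ on its domain. There are uniformly computable infinite linear orders $L_{n,m}$, for $m\geq1$, such that $L_{n,m}$ is a well-order if $\psi(n)=m$ and contains a copy of $\eta$ otherwise (see~\cite{Harrison}). Let $L_{n,0}=\eta$.

Let $\C_0$ be the equivalence structure with one class of each positive even size. For $m\geq1$, obtain $\C_m$ from $\C_0$ by adding an element to the class of size $2m$. All $\C_m$ are bi-embeddable. Let $\A_{n,m}$ be the disjoint union of an $n$-element set, $\C_m$ and $L_{n,m}$, with the three parts marked by unary predicates. These structures are pairwise nonisomorphic, and $\A_{n,m}\not\approx\A_{n,0}$ exactly when $\psi(n)=m$.

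The family is learnable. First find $n$ in the limit. If $\psi(n)$ is undefined, conjecture $\A_{n,0}$. If $\psi(n)=m$, the input has either a class of size $2m$ or a class of size $2m+1$, but not both. Both alternatives are $\Sigma^0_2$, so we can decide between them in the limit, and conjecture $\A_{n,0}$ or $\A_{n,m}$ accordingly.

Let $M$ be any learner for the family. A locking tuple $\bar a_n$ for $M$ on $\A_{n,0}$, in the sense of Corollary~\ref{cor:tuples}, can be found arithmetically in $M$. Let $h(n)$ be the largest size of an equivalence class that meets $\bar a_n$, or $0$ if there is none. Suppose that $2m>h(n)$. Choose $\bar b$ in $\A_{n,m}$ by copying $\bar a_n$ on the first two parts and by taking points in the same order on the third. Then $(\A_{n,m},\bar b)\preceq(\A_{n,0},\bar a_n)$. Indeed, the classes that meet the two tuples have the same sizes, $\C_0$ has arbitrarily large further classes, and $\eta$ is dense without endpoints. Hence $\A_{n,m}\approx\A_{n,0}$. So $h$ majorizes $\psi$, and $M$ is not hyperarithmetic.
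\end{proof}

\section{Relation to Language Learning}\label{sec:languages}

In~\cite{FKS}, learning tasks for equivalence structures are compared with $\Text\Ex$-learning of languages by mapping structures to classes of languages. For graphs up to bi-embeddability, there is an effective translation in the opposite direction only.

\begin{thm}
\leavevmode
\begin{enumerate}
\item To each c.e.\ language $L$ one can assign, effectively in indices, a computable graph $\G_L$ whose type depends only on $L$, so that the following holds. For every class $\CalL$ of c.e.\ languages and every oracle $X$, the class $\CalL$ is $\Text\Ex$-learned by $X$ if and only if the family generated by the graphs $\G_L$, $L\in\CalL$, is $\Inf\Ex_\approx$-learned by $X$.
\item There is no function $\theta$ hyperarithmetic in $\KO$ such that, for every index $i$ of a computable sequence of graphs, $\theta(i)$ is an index of a uniformly c.e.\ class of languages, and this class is $\Text\Ex$-learnable (by an arbitrary learner) exactly when $i\in\mathrm{Learn}$.
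\end{enumerate}
\end{thm}

\begin{proof}
(1) Regard the elements of $\baire$ as texts for languages, and let $xEy$ hold if $x$ and $y$ have the same content. Let $\G_L=\G_x$ for a computable text $x$ for $L$, and let $R$ be the set of all texts for members of $\CalL$. A program for a text and a c.e.\ index for its content can each be computed from the other. So $X$ computes an identifier of $R$ if and only if it $\Text\Ex$-learns $\CalL$. Now apply Proposition~\ref{prop:transfer}.

(2) A countable class $\CalL$ is $\Text\Ex$-learnable by an arbitrary learner if and only if each $L\in\CalL$ has a finite subset $D$ such that no $L'\in\CalL$ satisfies $D\subseteq L'\subsetneq L$ (see~\cite{Angluin}). For uniformly c.e.\ classes this condition is arithmetical. So $\theta$ would make $\mathrm{Learn}$ hyperarithmetic in $\KO$, contrary to Theorem~\ref{thm:index}.
\end{proof}

\appendix

\section{Locking Sequences}

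The following lemma is the locking argument of Blum and Blum~\cite{BB}, in its topological form.

\begin{lemma}\label{lem:locking}
Let $K\subseteq\baire$ be a nonempty $G_\delta$ set, and let $N\colon\strings\to\omega$ be such that $N(x[n])$ converges for all $x\in K$. Then some member of $K$ has a prefix $\sigma$ such that $N(\tau)=N(\sigma)$ whenever $\sigma\sqsubseteq\tau\sqsubseteq x\in K$. Every extension of $\sigma$ that is a prefix of a member of $K$ has the same property.
\end{lemma}

\begin{proof}
The closed sets $\set{x : (\forall m\geq n)\,N(x[m])=e}$, for $n,e\in\omega$, cover $K$. By the Baire category theorem, one of them contains a nonempty set of the form $\set{x\in K : \sigma\sqsubseteq x}$. We may take $|\sigma|\geq n$.
\end{proof}

For structures this gives the strong locking of Martin and Osherson~\cite{MO}; see also the appendix of~\cite{FKS}. For a tuple $\bar a=(a_0,\dots,a_{k-1})$ of distinct elements of $\A$, let $D_\A(\bar a)$ list the atomic diagram of the structure that $i\mapsto a_i$ induces on $\set{0,\dots,k-1}$. We use a fixed order of listing, in which $D_\A(\bar a)\sqsubseteq D_\A(\bar a\bar c)$. Call $\bar a$ a \emph{locking tuple} for $M$ on $\A$ if $M(D_\A(\bar a\bar c))=M(D_\A(\bar a))$ for all tuples $\bar a\bar c$ of distinct elements. The relation $\preceq$ is the one from the proof of Theorem~\ref{thm:iso}.

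\begin{corollary}\label{cor:tuples}
Suppose that $M$ $\Inf\Ex_\sim$-learns $\FrakA$, and let $\A\in\FrakA$. Then $M$ has a locking tuple on $\A$. If $\bar a$ is any such tuple, $\B\in\FrakA$ and $(\B,\bar b)\preceq(\A,\bar a)$, then $\B\sim\A$.
\end{corollary}

\begin{proof}
The permutations of $\omega$ form a $G_\delta$ set. Along each of them, the strings $D_\A(\bar a)$ build an informant for a copy of $\A$. So Lemma~\ref{lem:locking}, applied to $M\circ D_\A$, gives a locking tuple. For any locking tuple $\bar a$, the conjecture $M(D_\A(\bar a))$ is correct for $\A$.

If $(\B,\bar b)\preceq(\A,\bar a)$, then every string $D_\B(\bar b\bar d)$ equals some $D_\A(\bar a\bar c)$. So $M$ converges to the same conjecture on an informant for a copy of $\B$, and $\B\sim\A$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Angluin} D.~Angluin, Inductive inference of formal languages from positive data, \emph{Information and Control} 45 (1980), 117--135.

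\bibitem{BFRSV} N.~Bazhenov, E.~Fokina, D.~Rossegger, A.~Soskova and S.~Vatev, Learning families of algebraic structures from text, arXiv:2402.05744.

\bibitem{BFS} N.~Bazhenov, E.~Fokina and L.~San Mauro, Learning families of algebraic structures from informant, \emph{Information and Computation} 275 (2020), 104590.

\bibitem{BS} N.~Bazhenov and L.~San Mauro, On the Turing complexity of learning finite families of algebraic structures, arXiv:2106.14515.

\bibitem{Beros} A.~Beros, Learning theory in the arithmetic hierarchy, arXiv:1302.7069.

\bibitem{BB} L.~Blum and M.~Blum, Toward a mathematical theory of inductive inference, \emph{Information and Control} 28 (1975), 125--155.

\bibitem{CR} V.~Cipriani and D.~Rossegger, Uniformity in learning structures, arXiv:2512.01867.

\bibitem{FKS} E.~Fokina, T.~K\"otzing and L.~San Mauro, Limit learning equivalence structures, \emph{Proceedings of ALT 2019}, PMLR 98, 383--403; arXiv:1902.08006.

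\bibitem{FMR} S.-D.~Friedman and L.~Motto Ros, Analytic equivalence relations and bi-embeddability, \emph{Journal of Symbolic Logic} 76 (2011), 243--266.

\bibitem{Gold} E.~M.~Gold, Language identification in the limit, \emph{Information and Control} 10 (1967), 447--474.

\bibitem{Harrison} J.~Harrison, Recursive pseudo-well-orderings, \emph{Transactions of the American Mathematical Society} 131 (1968), 526--543.

\bibitem{JM} C.~G.~Jockusch and T.~G.~McLaughlin, Countable retracing functions and $\Pi^0_2$ predicates, \emph{Pacific Journal of Mathematics} 30 (1969), 67--93.

\bibitem{Louveau} A.~Louveau, A separation theorem for $\Sigma^1_1$ sets, \emph{Transactions of the American Mathematical Society} 260 (1980), 363--378.

\bibitem{LR} A.~Louveau and C.~Rosendal, Complete analytic equivalence relations, \emph{Transactions of the American Mathematical Society} 357 (2005), 4839--4866.

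\bibitem{MO} E.~Martin and D.~Osherson, \emph{Elements of Scientific Inquiry}, MIT Press, 1998.

\bibitem{Moschovakis} Y.~N.~Moschovakis, \emph{Descriptive Set Theory}, second edition, American Mathematical Society, 2009.

\bibitem{RSS} D.~Rossegger, T.~Slaman and T.~Steifer, Learning equivalence relations on Polish spaces, arXiv:2403.17493.

\bibitem{Sacks} G.~E.~Sacks, \emph{Higher Recursion Theory}, Springer, 1990.

\end{thebibliography}

\end{document}
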